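# A SHORT PROOF OF THE SUMS-OF-POWERS POSITIVSTELLENSATZ FOR BI-FORM OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K(x)$ be a symmetric tensor of even order $t$ whose entries are forms of even degree $s$. Suppose that, for $x\neq0$, it lies in the interior of the dual of the cone of positive semidefinite tensors. Hu's Positivstellensatz says that $\|x\|_2^{2N}K(x)$ is then a sum of $t$-th powers for a suitable $N$, and gives a bound on $N$. We give a short proof. It covers every $N$ above that bound (with a misprint corrected) for which $t$ divides $2N+s$, and this divisibility is necessary. The only estimate comes from Markov's inequality in one variable, which shows that an averaging operator on the sphere is close to the identity. No inversion formula in general degree, iterated Laplacian or spherical harmonic is needed. The resulting bound is also smaller.

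**Keywords.** Bi-form optimization; Markov's inequality; Positivstellensatz; Sums of powers.

**2020 Mathematics Subject Classification.** 14P10, 15A69, 41A17, 90C23.

## 1. Introduction

Lower bounds in polynomial optimization are usually certified by identities that make nonnegativity evident. Such identities were studied by Hu [6] for the bi-form optimization problem

$$
\begin{array}{ll}\min & Bx^s\cdot y^t\\ \text{s.t.} & \|x\|_s=1,\quad \|y\|_t=1,\end{array}\tag{1.1}
$$

where $x\in\mathbb R^m$, $y\in\mathbb R^n$, the integers $s,t\ge2$ are even, and $Bx^s\cdot y^t$ is homogeneous of degree $s$ in $x$ and of degree $t$ in $y$. For $\lambda\in\mathbb R$, let $K(x)$ be the symmetric tensor determined by

$$
K(x)y^t=Bx^s\cdot y^t-\lambda\|x\|_s^s\|y\|_t^t .
$$

Then $\lambda$ is a lower bound for (1.1) whenever there is a *sum of powers* (s.o.p) representation

$$
\|x\|_2^{2N}K(x)=\sum_{k=1}^w h_k(x)^t. \tag{1.2}
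$$

Here the $h_k$ are vectors of $n$ polynomials, and $h^t=h\otimes\cdots\otimes h$ has $t$ factors.

The main theorem of [6], Theorem 3.9 there, provides (1.2) when $K(x)$ is interior to the dual of the cone of positive semidefinite tensors for all $x\ne0$. Its bound on $N$ is derived from the number

$$
N_0:=\frac{ms(s-1)}{4\log2}\,\sigma(K)-\frac{m+s}{2}, \tag{1.3}
$$

where $\sigma(K)$ is the condition number defined in (2.1) below. Two special cases were known before.

- For $n=1$, the result comes from Reznick's theorem on uniform denominators [11, 12].
- For $t=2$, it is a sums of squares theorem for matrix polynomials, of the kind used by Ling, Nie, Qi and Ye [8] in bi-quadratic optimization.

The proof in [6] follows Reznick. It differentiates Hilbert's identity, expands the resulting operator in powers of the Laplacian, and quotes a formula for its inverse. For the bound, it refers to Reznick's term-by-term estimate of that formula. Müller-Hermes, Nechita and Reeb [9] gave a simpler proof of Reznick's theorem from an identity of Chiribella. They too compute the inverse, bound each iterated Laplacian, and sum a series. Blekherman [1] observed that Reznick's operator is an average over the sphere against the kernel $\langle x,u\rangle^{2N+s}$. Averages of this type are analyzed through spherical harmonics by Doherty and Wehner [4] and by Fang and Fawzi [5]. The faster rates proved in [5] and announced in [2] concern sums of squares rather than higher powers.

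We keep the averaging operator $A$ and the established plan of writing $K=A(A^{-1}K)$. The change is that we estimate $A$ directly instead of expanding $A^{-1}$. This has two consequences.

- The inversion formula, the Laplacian bounds and the series are replaced by one inequality, $\|Ag-g\|_\infty\le\varepsilon\|g\|_\infty$ with an explicit $\varepsilon$. It follows from Markov's inequality on a great circle and one second moment.
- The constant improves. Under the hypothesis above, (1.2) holds whenever $t$ divides $2N+s$ and $2N+s+m$ exceeds $\frac14(m-1)s^2(\sigma(K)+1)$ for $s\geq4$, or $m\sigma(K)$ for $s=2$. Every $N\ge N_0$ satisfies this inequality.

Controlling a positive operator by a second moment is a classical device of approximation theory [7]. We have not found it used for this theorem, or for Reznick's, in the form of Lemma 3.2.

The statement printed in [6] needs two corrections: a misprint in $\sigma(K)$, and the missing condition that $t$ divide $2N+s$. Remark 3.5 shows that both are forced.

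Section 2 fixes notation and records the standard facts that we use. Section 3 contains the proof, and Section 4 concludes.

## 2. Preliminaries

Throughout, $m,n\geq1$, and $s,t\ge 2$ are even. Let $S$ be the Euclidean unit sphere of $\mathbb R^m$. Let $H_s$ be the space of real forms of degree $s$ on $\mathbb R^m$, with the norm $\|g\|_\infty:=\max_S|g|$.

### 2.1. Cones of tensors

We work in the space of real symmetric tensors of order $t$ and dimension $n$, with the entrywise inner product, and write $Ty^t:=\langle T,y^t\rangle$. Let $\mathscr P$ be the cone of those $T$ with $Ty^t\ge0$ for all $y\in\mathbb R^n$, and let $\mathscr P^*$ be its dual cone.

Let $K$ be a symmetric tensor with entries in $H_s$ such that $K(x)\in\operatorname{int}(\mathscr P^*)$ for all $x\ne0$. Then $\langle K(x),T\rangle>0$ for all $x\in S$ and $T\in\mathscr P\setminus\{\mathbf 0\}$. By compactness, the number

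$$
\sigma(K):=\max_{T\in\mathscr P\setminus\{\mathbf 0\}}\ \frac{\max_{x\in S}\langle K(x),T\rangle}{\min_{x\in S}\langle K(x),T\rangle}\tag{2.1}
$$

is finite, and it is at least $1$.

The next lemma is standard; compare [10].

**Lemma 2.1.** *For even $d\ge0$, let $\mathscr C_d$ be the set of finite sums of tensor polynomials $\langle a,x\rangle^d\,b^t$ with $a\in S$ and $b\in\mathbb R^n$. Then $\mathscr C_d$ is a closed convex cone, and $\mathscr C_0=\mathscr P^*$.*

*Proof.* The terms with $\|b\|_2=1$ generate $\mathscr C_d$ and have a compact convex hull. This hull does not contain $\mathbf 0$, because contracting such a term with $y^t$ gives the nonzero nonnegative polynomial $\langle a,x\rangle^d\langle b,y\rangle^t$. A compact convex set that avoids the origin generates a closed cone [13, Corollary 9.6.1]. Finally, $\mathscr C_0^*=\mathscr P$ by definition, and a closed convex cone equals its bidual [13, Theorem 14.1]. □

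### 2.2. Markov's inequality

We use A. A. Markov's classical inequality [3, Section 5.1], rescaled to the unit interval: every real univariate polynomial $p$ of degree at most $k$ satisfies

$$
\max_{[0,1]}|p'|\le 2k^2\max_{[0,1]}|p|. \tag{2.2}
$$

## 3. The Positivstellensatz

Fix an integer $N\ge0$ and put $D:=2N+s$. Let $\mu$ be the orthogonally invariant measure on $S$, scaled so that

$$
\int\langle x,u\rangle^D\,d\mu(u)=1\qquad\text{for } x\in S.
$$

### 3.1. The averaging operator

The first lemma defines the operator. Differentiating Hilbert's identity, as we do in its proof, is also Reznick's first step [11]. We need only the divisibility that it yields and the case of quadratic forms.

**Lemma 3.1.** *There is a linear map $A:H_s\to H_s$ such that*

$$
\|x\|_2^{2N}(Ag)(x)=\int\langle x,u\rangle^D g(u)\,d\mu(u)\qquad(x\in\mathbb R^m). \tag{3.1}
$$

*Moreover, for every symmetric $m\times m$ matrix $Q$ and every $x\in S$,*

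$$
\int\langle x,u\rangle^D\,u^{\top}Qu\,d\mu(u)=\frac{D\,x^{\top}Qx+\operatorname{tr}Q}{D+m}. \tag{3.2}
$$

*Proof.* Let $g$ be a form of even degree $k$. By invariance and homogeneity, $\int\langle x,u\rangle^{D+k}d\mu(u)$ is a positive multiple of $\|x\|_2^{D+k}$. Applying the differential operator $g(\partial)$ in $x$ gives

$$
\int\langle x,u\rangle^Dg(u)\,d\mu(u)=c_k\,g(\partial)\|x\|_2^{D+k},
$$

where $c_k>0$ does not depend on $g$.

Take $k=s$. Each differentiation removes at most one factor $\|x\|_2^2$. Hence the right side, a form of degree $D$, is divisible by $\|x\|_2^{D+s-2s}=\|x\|_2^{2N}$. The quotient is $Ag$.

Take $k=2$. On $S$ we have $\partial_i\partial_j\|x\|_2^{D+2}=(D+2)(Dx_ix_j+\delta_{ij})$. This gives (3.2) up to a constant factor, and the choice $Q=I$ determines the factor. □

The following inequality is the key step.

**Lemma 3.2.** *For every $g\in H_s$,*

$$
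\|Ag-g\|_\infty\le\varepsilon\|g\|_\infty,\qquad\text{where }\ \varepsilon:=\frac{(m-1)s^2}{2(D+m)}.
$$

*Proof.* Fix $x\in S$. For $u\in S$, let $u':=2\langle x,u\rangle x-u$ be its reflection in the line $\mathbb Rx$. We claim that

$$
\left|\frac{g(u)+g(u')}2-g(x)\right|\le\frac{s^2}{2}\,\|g\|_\infty\left(1-\langle x,u\rangle^2\right). \tag{3.3}
$$

Both sides vanish if $u=\pm x$. Otherwise write $u=\alpha x+\beta v$ with a unit vector $v\perp x$, so that $u'=\alpha x-\beta v$ and $\beta^2=1-\langle x,u\rangle^2$. The binary form

$$
\tfrac12\big(g(\xi x+\eta v)+g(\xi x-\eta v)\big)
$$

has even degree $s$ and is even in $\eta$. It therefore equals $q(\xi^2,\eta^2)$ for a form $q$ of degree $s/2$.

Put $p(z):=q(1-z,z)$. For $z\in[0,1]$, the number $p(z)$ is the mean of two values of $g$ on $S$, so $|p(z)|\le\|g\|_\infty$. By (2.2), $|p'|\le\frac{s^2}2\|g\|_\infty$ on $[0,1]$. Since $p(0)=g(x)$ and $p(\beta^2)=\frac12(g(u)+g(u'))$, the mean value theorem gives (3.3).

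The reflection $u\mapsto u'$ preserves both $\mu$ and $\langle x,u\rangle$. Hence

$$
(Ag)(x)-g(x)=\int\langle x,u\rangle^D\left(\frac{g(u)+g(u')}2-g(x)\right)d\mu(u).
$$

Now apply (3.3). By (3.2) with $Q=I-xx^{\top}$, the integral of $\langle x,u\rangle^D(1-\langle x,u\rangle^2)$ equals $\frac{m-1}{D+m}$, and the lemma follows. □

### 3.2. Sums of powers

We first show that $A^{-1}$ keeps well-conditioned forms positive. Centering the form at the midpoint of its range is a device also used in [5, Remark 2]. As in [9], the quadratic case is read off directly to obtain a better constant.

**Lemma 3.3.** *Let $\sigma\ge1$, and suppose that*

$$
2N+s+m>\begin{cases}m\sigma&\text{if } s=2,\\[2pt] \frac14(m-1)s^2(\sigma+1)&\text{if } s\ge4.\end{cases}\tag{3.4}
$$

*Then $A$ is invertible, and $A^{-1}f>0$ on $S$ for every $f\in H_s$ with $1\le f\le\sigma$ on $S$.*

*Proof.* Let $s\ge4$. Condition (3.4) gives $\varepsilon<\frac2{\sigma+1}\le1$. By Lemma 3.2, $\|Ag\|_\infty\ge(1-\varepsilon)\|g\|_\infty$, so $A$ is invertible and $\|A^{-1}\|\le(1-\varepsilon)^{-1}$. The form $f_0:=\frac{\sigma+1}2\|x\|_2^s$ is fixed by $A$, and $\|f-f_0\|_\infty\le\frac{\sigma-1}2$. Thus, on $S$,

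$$
A^{-1}f=f_0+A^{-1}(f-f_0)\ge\frac{\sigma+1}2-\frac{\sigma-1}{2(1-\varepsilon)}>0,
$$

because $1-\varepsilon>\frac{\sigma-1}{\sigma+1}$.

Let $s=2$. By (3.2), $A$ acts on symmetric matrices by $Q\mapsto R=(DQ+(\operatorname{tr}Q)I)/(D+m)$. This map preserves the trace, so its inverse is $R\mapsto((D+m)R-(\operatorname{tr}R)I)/D$. If $f=x^{\top}Rx$, then $\operatorname{tr}R\le m\sigma$, and so $A^{-1}f\ge(D+m-m\sigma)/D>0$ on $S$. □

**Theorem 3.4.** *Let $s,t\ge2$ be even. Let $K$ be a symmetric tensor of order $t$ and dimension $n$ with entries in $H_s$, such that $K(x)\in\operatorname{int}(\mathscr P^*)$ for all $x\in\mathbb R^m\setminus\{0\}$. Let $N\ge0$ be an integer satisfying (3.4) with $\sigma=\sigma(K)$; this holds whenever $N\ge N_0$. Then there are finitely many $a_k\in S$ and $b_k\in\mathbb R^n$ such that*

$$
\|x\|_2^{2N}K(x)=\sum_{k=1}^w\langle a_k,x\rangle^{2N+s}\,b_k^t. \tag{3.5}
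$$

*If moreover $t$ divides $2N+s$, then $\|x\|_2^{2N}K(x)$ has an s.o.p representation. In particular, such a representation exists for some $N$.*

*Proof.* Let $G:=A^{-1}K$, with $A^{-1}$ applied to each entry. For $T\in\mathscr P\setminus\{\mathbf 0\}$, a positive multiple of $\langle K,T\rangle$ takes its values on $S$ in $[1,\sigma]$. By Lemma 3.3, $\langle G,T\rangle=A^{-1}\langle K,T\rangle$ is positive on $S$. Hence $G(u)\in\mathscr P^*=\mathscr C_0$ for every $u\in S$. By (3.1),

$$
\|x\|_2^{2N}K(x)=\int\langle x,u\rangle^D\,G(u)\,d\mu(u).
$$

For each $u$, the integrand belongs to the closed convex cone $\mathscr C_D$. So the integral belongs to $\mathscr C_D$ as well, which is (3.5).

If $t$ divides $D$, then (3.5) is (1.2) with $h_k(x)=\langle a_k,x\rangle^{D/t}\,b_k$. Since $s$ and $t$ are even, this divisibility holds for one of any $t/2$ consecutive values of $N$.

It remains to check that $N\ge N_0$ implies (3.4). By (1.3), $N\geq N_0$ means

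$$
2N+s+m\ge\frac{ms(s-1)\sigma}{2\log2}.
$$

For $s=2$, the right side is $m\sigma/\log2>m\sigma$. For $s\ge4$, we have $s-1\ge\frac34s>s\log2$, so the right side exceeds $\frac12ms^2\sigma\ge\frac14ms^2(\sigma+1)$. □

**Remark 3.5.** We compare Theorem 3.4 with the wording of [6, Theorem 3.9].

(i) The threshold $N_*$ displayed there is obtained by enlarging $N_0$ and rounding up. Every nonnegative integer $N\ge N_*$ satisfies $N\ge N_0$, so it is covered by Theorem 3.4.

(ii) The condition that $t$ divide $2N+s$ is not stated there, but it is necessary. Suppose that (1.2) holds, and let $e$ be the largest degree of an entry of the $h_k$. After contraction with $y^t$, the part of degree $te$ in $x$ on the right is a sum of even powers that are not all zero. It cannot vanish, so $te=2N+s$.

(iii) The denominator of $\sigma(K)$ is printed there with a maximum, which would make $\sigma(K)=1$ for every $K$. The minimum is intended, as in [6, Theorem 3.7], and no bound independent of $K$ is possible. Indeed, take $m=s=2$, $n=1$, $t=4$ and $K=x_1^2+\delta x_2^2$, and suppose that one $N$ served for a sequence $\delta\to0^+$. The degrees of the $h_k$ are bounded by (ii), their number can be bounded by Carathéodory's theorem, and their coefficients are bounded by (1.2). In the limit, $\|x\|_2^{2N}x_1^2$ would be a sum of fourth powers. Each of them would vanish on the line $x_1=0$, so $x_1^4$ would divide $\|x\|_2^{2N}x_1^2$, which is false.

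## 4. Conclusions

The sums-of-powers Positivstellensatz of [6], with the two corrections of Remark 3.5, follows from a single estimate for an averaging operator, proved on one great circle at a time. For $n=1$, identity (3.5) is Reznick's theorem on real positive definite forms, with a smaller bound than (1.3). Markov's inequality serves only to make the constant explicit. For the existence of $N$ alone, (2.2) can be replaced by the equivalence of norms on the univariate polynomials of degree at most $s/2$.
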